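# High-Dimensional Regression with Unknown Monotone Transformations: Optimal Estimation and Testing without a Copula Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study sparse linear regression with normal errors when the response and every covariate are observed only through unknown increasing transformations. Earlier rate-optimal methods require a Gaussian or elliptical copula, and they can be inconsistent without one. We show that the copula assumption can be removed. Under eigenvalue and tail conditions that allow discrete and non-elliptical designs, a polynomial-time procedure based on ranks estimates the coefficients at the rate $\sqrt{s\log p/n}$ of sparse linear regression. Under one further design condition, we obtain a test for an individual coefficient that detects alternatives of order $n^{-1/2}$ when $s=o(\sqrt n/\log p)$. We also obtain exact sign recovery at the optimal signal level $\sqrt{\log p/n}$ when $s=o(\sqrt{n/\log p})$. A lower bound shows that, without a tail condition on the response, its unknown transformation can make consistent estimation impossible.

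# 1 Introduction

A linear model often fits only after the variables have been re-expressed, and the right scales are rarely known in advance [4, 5]. This leads to the model

$$f_0(Y)=\sum_{j=1}^p\beta_jf_j(X_j)+\sigma\epsilon,\qquad \epsilon\sim N(0,1)\text{ independent of }\boldsymbol X. \tag{1}$$

Here $f_0,\dots,f_p$ are unknown strictly increasing functions, scaled so that $\tilde Y=f_0(Y)$ and $\tilde X_j=f_j(X_j)$ have mean zero and variance one. We observe $n$ independent copies of $(Y,\boldsymbol X)$, and $\boldsymbol\beta$ has at most $s$ nonzero entries.

Cai and Zhang [6] introduced the high-dimensional Gaussian copula regression model, in which $(\tilde Y,\tilde{\boldsymbol X})\sim N(0,\Sigma)$. When $\Sigma$ has a bounded condition number, their Theorem 2.1 states the rates $\sqrt{s\log p/n}$ in $\ell_2$ and $s\sqrt{\log p/n}$ in $\ell_1$. It also states sign consistency for coefficients of order at least $\sqrt{s\log p/n}$, under an incoherence condition. Zhao [23] observed that their argument needs $\|\boldsymbol\beta\|_1$ to be bounded, and proved the same rates for a normal-score Lasso under a restricted eigenvalue condition alone. Elliptical copulas are treated in [2, 24]. The cases where only the covariates or only the response are transformed are studied in [7] and [19], again under ellipticity.

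All of these methods read the latent correlations off pairwise rank correlations. This works because of the assumed shape of the design distribution, an assumption that linear regression itself does not need. Without it, the $f_j$ are not determined by the marginal distributions. They can be fitted by additive isotonic regression [8] if $f_0$ is known, but a monotone function can in general be estimated only at the rate $n^{-1/3}$.

This paper shows that adaptation to all $p+1$ transformations is nevertheless free in terms of rate. Our conditions hold in every model covered by Theorem 2.1 of [6], and they impose no parametric form on the design. When $p\ge n$, we obtain:

1. The $\ell_2$ and $\ell_1$ rates and the sign consistency of [6], with no incoherence condition and no bound on $\|\boldsymbol\beta\|_1$ (Theorem 2.1).
2. A test of $\beta_j=0$ with power at distance $n^{-1/2}$, under the sparsity condition $s=o(\sqrt n/\log p)$ of [6] (Corollary 3.1).
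3. Sign recovery for coefficients smaller by a factor $\sqrt s$ than in [6], when $s=o(\sqrt{n/\log p})$ (Corollary 3.2).

Our results do not subsume all earlier ones. Within the Gaussian copula model, [23] needs weaker eigenvalue conditions. Non-Gaussian elliptical models do not have the independent normal errors of (1).

Several ingredients are borrowed. Alternating between response and covariates follows ACE [5], and growing and pruning a support follows CoSaMP [16]. Undersmoothing before a second fit is used in [10], and resampling Gaussian residuals underlies rotation tests [13]. Our test weights descend from the de-biasing programs of [12, 22], and their existence is shown by an argument from discrepancy theory [9]. The main new step is an update of $f_0$ that is a contraction and is unaffected by the large variance of an undersmoothed fit.

Section 2 treats estimation, and Section 3 treats testing and sign recovery. Section 4 examines the conditions, and Section 5 lists open questions. Proofs are in Sections 6 and 7.

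# 2 Adaptive Estimation

Throughout, $n\ge3$, $p\ge2$, $1\le s\le p$ and $\ell=\log(p\vee n)$. We write $S_*=\operatorname{supp}(\boldsymbol\beta)$, and $\phi,\Phi$ for the standard normal density and distribution function. For $\boldsymbol z\in\mathbb R^K$, let $|\boldsymbol z|_K^2=K^{-1}\sum_kz_k^2$. Ties in each covariate are broken by independent uniform variables attached to the observations.

## 2.1 Conditions on the Model

Fix a constant $M\ge1$. Conditions written with $\pm$ are required for both signs.

**(C1)** For all square-integrable $g_j$,
$$M^{-1}\sum_j\operatorname{Var}g_j(X_j)\le\operatorname{Var}\sum_jg_j(X_j)\le M\sum_j\operatorname{Var}g_j(X_j).$$

**(C2)** For $j\in S_*$, $t\ge M$ and $x\ge0$, $\ P(\pm\tilde X_j>t+x)\le e^{-x/M}P(\pm\tilde X_j>t)$.

**(C3)** $\sigma^2\ge1/M$, and $P(\pm\tilde Y>t+M)\le\frac12P(\pm\tilde Y>t)$ for $t\ge M$.

Condition (C1) is the eigenvalue condition for additive models. Condition (C2) permits arbitrary atoms and gaps inside $[-M,M]$. We give three examples.

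*Gaussian copulas.* For a Gaussian vector, the variance ratio in (C1) lies between the extreme eigenvalues of its correlation matrix [11, Corollary 1]. Also $\sigma^2\ge\lambda_{\min}(\Sigma)$, and the normal hazard rate exceeds one on $[1,\infty)$. Hence (C1)–(C3) hold whenever $\Sigma$ has condition number at most $M$.

*Log-concave designs.* A standardized log-concave variable has an increasing hazard rate. By Cantelli's inequality, this rate is at least $(\log4)/4$ on $[2,\infty)$. So both tail conditions hold with $M=3$ if $\tilde{\boldsymbol X}_{S_*}$ is log-concave.

*Independent covariates with $|\tilde X_j|\le L$.* Conditions (C1) and (C2) hold with $M=4L$, and so does the tail condition in (C3). To see the last claim, let $g=(\pm\tilde Y-t)_+$ with $t\ge1$. The Efron–Stein and Gaussian Poincaré inequalities give $\operatorname{Var}g\le4L^2P(g>0)$. Since $P(g>0)\le1/2$, we have $Eg^2\le8L^2P(g>0)$, and Markov's inequality applies.

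## 2.2 Estimation of $\boldsymbol\beta$

We estimate $\boldsymbol\gamma=\boldsymbol\beta/\sigma$ and $f_0/\sigma$ in rounds, using $K$ bins for each variable. Let $V_S$ be the span of the constants and the bin indicators of $X_j$, $j\in S$. Let $b_{jk}$ indicate that $X_j$ lies above its $k$th bin.

Two operations are needed. If $K$ divides $N$ and $\boldsymbol x\in\mathbb R^N$, then $Q_K(\boldsymbol x)\in\mathbb R^K$ is obtained by sorting $\boldsymbol x$ and averaging $K$ consecutive blocks of equal size. For a step function $g$ of $X_j$ and a batch with empirical inner product $\langle\cdot,\cdot\rangle_N$, put

$$\psi_j(g)=\sup\{\langle g,f\rangle_N: f\in V_{\{j\}}\text{ nondecreasing},\ \langle f,1\rangle_N=0,\ \|f\|_N\le1\}.$$

This is the empirical standard deviation of the isotonic regression of $g$.

---

**Algorithm 1:** Estimator of $\boldsymbol\beta$

**Input:** The data, $s$, $M$, and constants $\theta\in(0,1)$, $\eta>0$, $J\in\mathbb N$, $A\ge4$.

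**Setup:** Let $h=\lceil As\ell\rceil$ and $\delta_r=\sqrt M\theta^r$. Let $K_r$ be the least power of two with $K_r\ge A\theta^{-2r}$. Let $R$ be the largest positive integer with $h(K_{R-1}+2J\sum_{r<R}K_r)\le n$; if there is none, output zero. Set aside $hK_{R-1}$ observations. For each power of two $K\le K_{R-1}$, their empirical $k/K$ quantiles define the $K$ bins of each variable. Start from $\hat T=0$ and $\hat{\boldsymbol\gamma}=0$.

**For** $r=0,\dots,R-1$, set $K=K_r$, $\delta=\delta_r$, $N=Kh$, $S=\operatorname{supp}(\hat{\boldsymbol\gamma})$, and do the following.

1. On a new batch of size $N$, regress $\hat T(Y)$ on $V_S$ by least squares. Call the fit $\hat m=\text{const}+\sum_{j\in S}\hat g_j$ and the hat matrix $H$.
2. Split another new batch of size $N$ evenly into $\lceil100\ell\rceil$ groups. For each $j,k$, take the median over groups of the sample covariance of $\hat T(Y)-\hat m(\boldsymbol X)$ and $b_{jk}$. Let $\hat d_j$ be the largest absolute median over $k$, and let $D$ index the $s$ largest $\hat d_j$. If $\|\hat{\boldsymbol d}_D\|_2>\eta\delta$ and fewer than $J$ fits have been made in this round, replace $S$ by $S\cup D$ and return to line 1.
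3. On the batch of the last fit, draw $\boldsymbol\epsilon'\sim N(0,I_N)$ and compute
$$Q_K\big(H\hat T(\boldsymbol Y)+(I-H)\boldsymbol\epsilon'\big). \tag{2}$$
Subtract the average of this vector to get $\hat{\boldsymbol z}$. Redefine $\hat T$ to equal $\hat z_k$ on the $k$th bin of $Y$.
4. On the same batch, set $\hat\gamma_j=\psi_j(\hat g_j)-\psi_j(-\hat g_j)$ for $j\in S$, and $\hat\gamma_j=0$ otherwise. Keep only the $s$ entries of largest magnitude.

**Output:** $\hat{\boldsymbol\beta}=\hat\sigma\hat{\boldsymbol\gamma}$ and $\hat f_0=\hat\sigma\hat T$, where $\hat\sigma=1/\max(1,|\hat{\boldsymbol z}|_K)$.

---

The last fits may have of order $n/\ell$ parameters, so $\hat m$ is very noisy. Line 3 avoids paying for this noise, because $H\boldsymbol\epsilon+(I-H)\boldsymbol\epsilon'$ has exactly the law of $\boldsymbol\epsilon$. Line 4 avoids it because the monotone cone has small Gaussian width. The algorithm uses only ranks and runs in polynomial time.

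**Theorem 2.1.** *There are constants $\theta,\eta,J,A,C_0$, depending only on $M$, such that the following holds. If (C1)–(C3) hold and $\|\boldsymbol\beta\|_0\le s$, then with probability at least $1-(p\vee n)^{-3}$,*

$$\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_2+\|\hat f_0-f_0\|_{L_2(P_Y)}\le C_0\sqrt{\frac{s\ell}n},\qquad\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_1\le\sqrt2\,C_0\,s\sqrt{\frac\ell n}. \tag{3}$$

*If also $\min_{j\in S_*}|\beta_j|>2C_0\sqrt{s\ell/n}$, then on the same event, thresholding $\hat{\boldsymbol\beta}$ at $C_0\sqrt{s\ell/n}$ recovers $\operatorname{sgn}(\boldsymbol\beta)$.*

Even with known transformations and a standard Gaussian design, the minimax $\ell_2$ rate is $\sqrt{s\log(p/s)/n}$ [17]. Thus (3) is rate-optimal when $s\ell\le n$, $p\ge n^a$ and $s\le p^{1-a}$ for a fixed $a>0$.

Lepski's method [15] removes the need to know $s$. Run Algorithm 1 for each $s'\in\{2^i\wedge p:i\ge0\}$. Choose the least $s'$ whose estimate is within $2C_0\sqrt{s''\ell/n}$ of the estimate for every $s''\ge s'$. With probability at least $1-1/p$, the least grid point not below $s$ qualifies. The chosen estimate is then $2s$-sparse and has $\ell_2$ error at most $3C_0\sqrt{2s\ell/n}$.

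# 3 Statistical Inference

We next test whether a given covariate is related to the response. For this we assume that no covariate is nearly determined by the others.

**(C4)** $E\operatorname{Var}(g(X_j)\mid\boldsymbol X_{-j})\ge M^{-1}\operatorname{Var}g(X_j)$ for all $j$ and all square-integrable $g$.

This also holds for a Gaussian copula with condition number at most $M$. In that case the maximal correlation of $X_j$ with $\boldsymbol X_{-j}$ equals the latent multiple correlation.

The test statistic is a weighted sum of the $\hat T(Y_i)$. The weights must remove the effects of the other covariates. They must also remove the error in $\hat T$, which enters through a nonlinear function of all the active covariates. To simplify notation, suppose there are $3n$ observations, divided into three equal parts.

---

**Algorithm 2:** Test statistic for $\beta_j$

**Input:** The inputs of Algorithm 1, an index $j$, and a constant $B$.

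1. Run Algorithm 1 on the first part. Put $K=K_{R-1}$ and $S_j=\operatorname{supp}(\hat{\boldsymbol\beta})\setminus\{j\}$. Let $K'$ be the least power of two with $K'\ge\sqrt K$.
2. On the second part, regress $\hat T(Y)$ on $V_{S_j}$, once with $K$ bins and once with $K'$ bins. Call the fits $\hat m$ and $\check m$.
3. On the third part, minimize $\|\boldsymbol w\|_2$ over $\boldsymbol w\in\mathbb R^n$ subject to these constraints.

   (a) $|w_i|\le B$, and $w_i=0$ unless $|\hat m(\boldsymbol X_i)|\vee|\check m(\boldsymbol X_i)|\le B$.

   (b) $\sum_iw_i=0$. For $k\in S_j$ and $1\le l\le K$, the weights sum to zero over the $\lceil nl^2/K^2\rceil$ observations with largest $X_k$, and also over those with smallest $X_k$.

   (c) $|\sum_{i\in\mathcal E}w_i|\le4\sqrt{\ell|\mathcal E|}$ for every set $\mathcal E=\{i:\check m(\boldsymbol X_i)\in I,\ \operatorname{rank}(X_{ik})\in I'\}$, where $k\ne j$ and $I,I'$ are intervals.

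   (d) $n^{-1}\sum_iw_i1\{\operatorname{rank}(X_{ij})>nt\}\ge t(1-t)/M-B^{-1/2}$ for $t=1/n,\dots,1$.

**Output:** $\Theta_j=\sum_iw_i\hat T(Y_i)/\|\boldsymbol w\|_2$, or $\Theta_j=0$ if the program is infeasible.

---

This is a convex quadratic program with polynomially many constraints. The asymptotic statements below are uniform over the models considered.

**Theorem 3.1.** *Suppose (C1)–(C4) hold, $\|\boldsymbol\beta\|_0\le s$ and $s\ell=o(n)$. Let $A$ and $B$ be sufficiently large constants depending on $M$, and put $\mathcal J=\{j:|\beta_j|\le2C_0\sqrt{s\ell/n}\}$. Then, for $j\in\mathcal J$,*

$$\Theta_j=G_j+\sqrt n\,\Lambda_j\beta_j+\mathrm{Rem}_j,\qquad\max_{j\in\mathcal J}|\mathrm{Rem}_j|=O_P\Big(\frac{s\ell}{\sqrt n}\Big). \tag{4}$$

*Here $G_j\sim N(0,1)$ is independent of $\Lambda_j$, and $P(\min_{j\in\mathcal J}\Lambda_j\ge c_1)\to1$ for a constant $c_1>0$ depending only on $M$.*

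Call $j$ *large* if $|\hat\beta_j|>C_0\sqrt{s\ell/n}$. On the event (3), every $j\notin\mathcal J$ is large, and every large $j$ has $\operatorname{sgn}\hat\beta_j=\operatorname{sgn}\beta_j$. Together with (4), this gives the next result, where $z_{\alpha/2}=\Phi^{-1}(1-\alpha/2)$.

**Corollary 3.1.** *Assume in addition that $s=o(\sqrt n/\ell)$. Reject $\beta_j=0$ if $j$ is large or $|\Theta_j|>z_{\alpha/2}$. The size of this test tends to $\alpha$, and its power is at least*

$$2-\Phi(z_{\alpha/2}+c_1\sqrt n|\beta_j|)-\Phi(z_{\alpha/2}-c_1\sqrt n|\beta_j|)-o(1).$$

No sparsity or $\ell_1$ bound on a precision matrix is needed. Since $\max_j|G_j|\le2\sqrt\ell$ with probability tending to one, (4) also gives simultaneous recovery.

**Corollary 3.2.** *Under the conditions of Theorem 3.1, assume $s=o(\sqrt{n/\ell})$ and $\min_{j\in S_*}|\beta_j|\ge(6/c_1)\sqrt{\ell/n}$. Estimate $\operatorname{sgn}\beta_j$ by $\operatorname{sgn}\hat\beta_j$ if $j$ is large, and by $\operatorname{sgn}(\Theta_j)1\{|\Theta_j|>3\sqrt\ell\}$ otherwise. All $p$ signs are correct with probability tending to one.*

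A signal level of order $\sqrt{\log(p-s)/n}$ is necessary already in the linear model [21].

# 4 The Role of the Conditions

Copula-based estimators can fail under (C1)–(C4). Take independent random signs as covariates and $\boldsymbol\beta=(0.9,0,\dots,0)$, with ties broken at random. Kendall's tau of $(X_1,Y)$ is at most $1/2$, so its sine transform is at most $1/\sqrt2$. The population normal-score correlation is at most $\sqrt{2/\pi}$. Neither equals $0.9$.

The next result shows that the unknown response transformation is a real obstacle, and that the tail condition in (C3) cannot be deleted.

**Proposition 4.1.** *Let $s$ be even, with $128\log(4n)\le s\le p$. There are two $s$-sparse models (1) with $\sigma^2\ge7/16$, sharing one design of pairwise independent random signs, such that every estimator satisfies $P(\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_2\ge1/8)\ge1/4$ under at least one of them.*

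Both models satisfy (C1) and (C2) with $M=1$. If $f_0$ were known, thresholding median-of-means estimates of $\beta_j=E\tilde X_j\tilde Y$ would give the usual sparse rate.

Condition (C1) cannot be replaced by a condition on $\operatorname{Cov}(\tilde{\boldsymbol X})$. If $X_1=X_2$ is uniform and $f_1\ne f_2$, this matrix is nonsingular. Yet exchanging $(\beta_1,f_1)$ with $(\beta_2,f_2)$ leaves the law of the data unchanged.

Finally, the error law cannot be left unspecified in this class of designs. Suppose $\tilde Y=bX_1+\sigma\epsilon$ with $X_1=\pm1$. For small $a\neq0$, the increasing map $y\mapsto y+a\sin(\pi y/b)$ sends $\tilde Y$ to $bX_1+\sigma\epsilon-a\sin(\pi\sigma\epsilon/b)$. This is again a linear model with independent errors, but its standardized coefficient is different.

# 5 Discussion

Joint normality makes the transformations easy to eliminate, but it is not what makes the linear-regression rate attainable. Monotonicity suffices for the covariates. For the response, the error law identifies the transformation stably as long as the latent response distribution has no wide gaps.

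Our procedures use repeated sample splitting and constants that depend on $M$, and we make no claim about their numerical performance. Theorem 3.1 concerns coefficients near zero and does not give confidence intervals of length $n^{-1/2}$ for large coefficients. That problem remains open here, as do the replacement of $\ell$ by $\log(ep/s)$ and the case of unknown error laws with continuous designs.

# 6 Proofs

Constants $c,C$ depend only on $M$ unless stated otherwise. The abbreviation "w.h.p." means with conditional probability at least $1-e^{-10\ell}$, given the earlier batches. Union bounds over coordinates and bins are absorbed into the constants.

Write $m=\sum_j\gamma_j\tilde X_j$ and $Z=\tilde Y/\sigma=m+\epsilon$. Let $T$ and $q_j$ be the quantile functions of $Z$ and $\tilde X_j$. The probability integral transform, randomized by the tie-breakers, gives uniform variables $U_0,\dots,U_p$ with $Z=T(U_0)$ and $\tilde X_j=q_j(U_j)$. Bins are intervals for these variables.

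The difference $g(U_j)-E[g(U_j)\mid X_j]$ has mean zero given $\boldsymbol X$ and the other tie-breakers. Hence (C1) and (C4) also hold for $\boldsymbol U=(U_1,\dots,U_p)$.

We use $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for $L_2(P)$, and $\|\cdot\|_{N,1}$ for the empirical $L_1$ norm. By (C1) and (C3),

$$1\le\|T\|=1/\sigma\le\sqrt M,\qquad\|m\|\le\sqrt M,\qquad\|\boldsymbol\gamma\|_2\le M,\qquad\|\boldsymbol\gamma\|_1\le M\sqrt s.$$

## 6.1 Technical Tools

The following lemmas are proved in Section 7. The first supplies the contraction factor.

**Lemma 6.1.** *We have $|T(u)-T(u')|\le C|\operatorname{logit}u-\operatorname{logit}u'|$. Moreover, there is $\rho<1$, depending only on $M$, such that $|\operatorname{Corr}(g(Z),f(\boldsymbol U))|\le\rho$ for all $f,g$.*

The next two lemmas concern sorting and the bins. For $K\ge4$, let $\boldsymbol z\in\mathbb R^K$ have entries $z_k=T((k-\frac12)/K)$.

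**Lemma 6.2.** *Let $K$ divide $N$.*

1. *$|Q_K(\boldsymbol x+\boldsymbol y+\boldsymbol y')-Q_K(\boldsymbol x)|_K\le\|\boldsymbol y\|_N+\sqrt K\|\boldsymbol y'\|_{N,1}$.*
2. *If $K\ell\le N\le n$ and $\boldsymbol x$ consists of independent copies of $Z$, then w.h.p. $|Q_K(\boldsymbol x)-\boldsymbol z|_K\le CK^{-1/2}$.*
3. *The average of $\boldsymbol z$ and the difference $|\boldsymbol z|_K-1/\sigma$ are at most $CK^{-1/2}$ in absolute value.*

**Lemma 6.3.** *For large $A$, the following holds w.h.p. for all powers of two $4\le K\le K_{R-1}$. Every bin has probability within $CA^{-1/2}/K$ of $1/K$, and hence in $[1/(2K),2/K]$. The function $T_K$ equal to $z_k$ on the $k$th bin of $U_0$ satisfies $\|T_K-T\|\le CK^{-1/2}$.*

From now on we condition on this event. A bar denotes population averaging within bins. Put

$$\bar m=\sum_j\gamma_j\bar q_j,\qquad a=m-\bar m,\qquad a_0=T-\bar T.$$

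**Lemma 6.4.** *For $j\in S_*$, we have $\|q_j-\bar q_j\|^2\le C/K$, $|\bar q_j|\le C\log K$ and $E\bar q_j^4\le C$. Also $\|a\|+\|a_0\|\le CK^{-1/2}$. On a new batch of size $N=Kh$, w.h.p. each of $a$ and $a_0$ can be written as $\boldsymbol y+\boldsymbol y'$, where*

$$\|\boldsymbol y\|_N\le CK^{-1/2},\qquad\|\boldsymbol y'\|_{N,1}\le C/(K\sqrt s).$$

Let $\Pi_S$ and $\hat\Pi_S$ denote population and empirical least squares onto $V_S$. Let $W_S$ be the sum of $V_{S\cup S_*}$ and the space of step functions on the bins of $U_0$.

**Lemma 6.5.** *Fix $S$ with $|S|\le Js$ and a new batch of size $Kh\le N\le n$. Let $A/J$ be large. Then $\|g\|_\infty^2\le CJsK\|g\|^2$ on $W_S$, and w.h.p.*

$$|\langle f,g\rangle_N-\langle f,g\rangle|\le C\sqrt{J/A}\,\|f\|\|g\|\le\tfrac12\|f\|\|g\|\qquad(f,g\in W_S). \tag{5}$$

*Condition on covariates for which (5) holds on $V_S$. Then $\xi=\hat\Pi_S\epsilon$ is centered Gaussian, and $\operatorname{Var}\mathcal L(\xi)\le2b^2/N$ for every linear functional $\mathcal L$ with $|\mathcal L(g)|\le b\|g\|$ on $V_S$.*

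## 6.2 Proof of Theorem 2.1

Set $\theta=(1+\rho)/2$ and $\rho'=(1+3\rho)/4<\theta$. We choose $\eta$ first, then $J$, then $A$. The symbol $\omega$ denotes any quantity bounded by $A^{-1/2}$ times a constant depending on $M,\eta,J$. In each round,

$$\sqrt{s\ell/N}\le K^{-1/2}\le\delta/\sqrt A.$$

We prove by induction that round $r$ starts with

$$\|\hat T-T\|\le\delta,\qquad\|\hat{\boldsymbol\gamma}-\boldsymbol\gamma\|_2\le10\sqrt M\,\delta,\qquad\delta=\delta_r. \tag{6}$$

This holds for $r=0$. Adding a constant to the incoming $\hat T$ does not change the output of a round, so we may assume that $\Delta=\hat T-T$ has mean zero. The bins are nested, so $\hat T$ is a step function on the current bins.

Define
$$r_S=(I-\Pi_S)(m+\Delta),\qquad v_S=\Pi_S(m+\Delta)-m=\Delta-r_S.$$
Every $S$ used in the round contains the incoming support. By (C1) and (6),

$$\|\boldsymbol\gamma_{S^c}\|_2\le10\sqrt M\delta,\qquad\|r_S\|\le\delta+\|a\|+\sqrt M\|\boldsymbol\gamma_{S^c}\|_2\le C_1\delta. \tag{7}$$

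**Step 1: The least squares fit.** Since $\hat T=m+\Delta+\epsilon$,

$$\hat m=m+v_S+e+\xi,\qquad e=\hat\Pi_Sr_S,\quad\xi=\hat\Pi_S\epsilon.$$

We have $r_S=\tilde r+a-a_0$ with $\tilde r\in W_S$ and $\|\tilde r\|\le C\delta$. Let $g\in V_S$. As $\langle r_S,g\rangle=0$, we get $|\langle\tilde r,g\rangle|\le CK^{-1/2}\|g\|$. Then (5) gives $|\langle\tilde r,g\rangle_N|\le\omega\delta\|g\|$. By Lemmas 6.4 and 6.5,

$$|\langle a-a_0,g\rangle_N|\le CK^{-1/2}\|g\|_N+\frac{C\|g\|_\infty}{K\sqrt s}\le\omega\delta\|g\|.$$

Taking $g=e$ and using $\|e\|_N^2=\langle r_S,e\rangle_N$, we obtain $\|e\|\le\omega\delta$.

**Step 2: The inner loop.** Put $d_j(g)=\max_k|\operatorname{Cov}(g,b_{jk})|$. For every index set $D$,

$$\|\boldsymbol d_D(g)\|_2\le\sqrt M\,\|\Pi_Dg\|. \tag{8}$$

Indeed, let $k_j$ attain the maximum and put $f=\sum_{j\in D}\operatorname{Cov}(g,b_{jk_j})(b_{jk_j}-Eb_{jk_j})$. Then $\langle g,f\rangle=\|\boldsymbol d_D(g)\|_2^2$, while $\|f\|\le\sqrt M\|\boldsymbol d_D(g)\|_2$ by (C1).

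The residual is $\hat T-\hat m=r_S+\epsilon-e-\xi$. Its norm is at most $C$ w.h.p., since $\|\xi\|\le\sqrt2\|\epsilon\|_N$. Each group covariance in line 2 is therefore unbiased with variance at most $C\ell/N$. By Chebyshev's and Hoeffding's inequalities, all the medians are w.h.p. within $C\sqrt{\ell/N}$ of their targets.

Next, $\operatorname{Cov}(\epsilon,b_{jk})=0$, and Lemma 6.5 gives $\max_{j,k}|\operatorname{Cov}(\xi,b_{jk})|\le C\sqrt{\ell/N}$ w.h.p. Applying (8) to $e$ yields

$$\|\hat{\boldsymbol d}_D-\boldsymbol d_D(r_S)\|_2\le\omega\delta\le\eta\delta/2\qquad\text{whenever }|D|\le s. \tag{9}$$

If $\|\hat{\boldsymbol d}_D\|_2>\eta\delta$, then (8) and (9) give

$$\|r_S\|^2-\|r_{S\cup D}\|^2=\|\Pi_{S\cup D}r_S\|^2\ge\eta^2\delta^2/(4M).$$

Choose $J>4MC_1^2/\eta^2$. By (7), this cannot happen $J$ times, so the loop ends with $\|\hat{\boldsymbol d}_D\|_2\le\eta\delta$. For the final $S$ we thus have $\|\boldsymbol d_{S_*}(r_S)\|_2\le2\eta\delta$.

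**Step 3: Contraction.** Since $r_S\perp V_S$,

$$\langle r_S,m\rangle=\langle r_S,a\rangle+\sum_{j\in S_*\setminus S}\gamma_j\langle r_S,\bar q_j\rangle.$$

Clip $\bar q_j$ at $\pm\eta^{-1/2}$. The clipped function is a constant plus a combination of the $b_{jk}$, with nonnegative coefficients summing to at most $2\eta^{-1/2}$. The remainder has variance at most $C\eta$, by the fourth moment bound. As $r_S$ has mean zero, (C1) and (7) give

$$\langle r_S,m\rangle\le\omega\delta^2+\|\boldsymbol\gamma_{S^c}\|_2\big(4\sqrt\eta\,\delta+C\sqrt\eta\,\|r_S\|\big)\le(C\sqrt\eta+\omega)\delta^2.$$

Because $v_S+m\in V_S$, we have $\langle r_S,v_S\rangle=-\langle r_S,m\rangle$. Also, $v_S$ is a function of $\boldsymbol U$ and $\Delta$ is a centered function of $Z$. By Lemma 6.1,

$$\|v_S\|^2=\langle v_S,\Delta\rangle+\langle r_S,m\rangle\le\rho\delta\|v_S\|+(C\sqrt\eta+\omega)\delta^2.$$

For small $\eta$ and large $A$, it follows that $\|v_S\|\le\rho'\delta$. Put $u=v_S+e+a$, which lies in $V_{S\cup S_*}$. Then

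$$\hat m=\bar m+u+\xi,\qquad\|u\|\vee\|u\|_N\le(\rho'+\omega)\delta. \tag{10}$$

**Step 4: The response update.** By (10), the argument of $Q_K$ in (2) is $\boldsymbol Z'+u-a$, where

$$\boldsymbol Z'=m+H\boldsymbol\epsilon+(I-H)\boldsymbol\epsilon'.$$

Given the covariates, the noise in $\boldsymbol Z'$ is $N(0,I_N)$. Thus $\boldsymbol Z'$ consists of independent copies of $Z$. We may imagine $\boldsymbol\epsilon'$ drawn for every fit and impose the high-probability events on every fit. The random stopping time then causes no difficulty.

By Lemmas 6.2 and 6.4, the vector (2) is within $(\rho'+\omega)\delta$ of $\boldsymbol z$. Centering adds at most $CK^{-1/2}$ to this distance. Lemmas 6.2 and 6.3 now give, for large $A$,

$$\|\hat T_{\rm new}-T\|\le\theta\delta,\qquad\big||\hat{\boldsymbol z}|_K-1/\sigma\big|\le\theta\delta. \tag{11}$$

**Step 5: The coefficient update.** Decompose (10) into centered components, which are unique by (C1). For $j\in S\cup S_*$,

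$$\hat g_j=\gamma_j\bar q_j+u_j+\xi_j,\qquad\sum_j\|u_j\|^2\le M\theta^2\delta^2,$$

where $\hat g_j=\xi_j=0$ for $j\notin S$. The functional $\psi_j$ ignores constants, is sublinear, and is bounded by $\|\cdot\|_N$. Two nondecreasing functions have nonnegative covariance, so

$$\psi_j(\gamma_j\bar q_j)-\psi_j(-\gamma_j\bar q_j)=\gamma_j\operatorname{sd}_N(\bar q_j).$$

By Lemma 6.4 and Bernstein's inequality, w.h.p. for $j\in S_*$,

$$|\operatorname{sd}_N(\bar q_j)-1|\le C\big(K^{-1}+\sqrt{\ell/N}+\ell\log^2K/N\big)\le CK^{-1/2}.$$

By (C1) and Lemma 6.5, the Gaussian process $f\mapsto\langle\xi_j,f\rangle_N$ has increments of variance at most $C|f-f'|_K^2/N$. Here step functions are identified with vectors in $\mathbb R^K$, and $\|f\|_N\le1$ implies $|f|_K\le2$. The projection of a standard Gaussian vector onto the monotone cone in $\mathbb R^K$ has expected squared norm $\sum_{k\le K}1/k$ [1]. The Sudakov–Fernique inequality and Gaussian concentration therefore give $\psi_j(\pm\xi_j)\le C\sqrt{\ell/N}$ w.h.p.

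Before pruning, we thus have

$$\|\hat{\boldsymbol\gamma}-\boldsymbol\gamma\|_2\le CK^{-1/2}+2\Big(\sum_j\|u_j\|_N^2\Big)^{1/2}+C\sqrt{Js\ell/N}\le5\sqrt M\theta\delta.$$

Pruning at most doubles the distance to the $s$-sparse vector $\boldsymbol\gamma$. Together with (11), this completes the induction.

**Step 6: Conclusion.** For large $A$, at most $n$ high-probability events were used. They hold together with probability at least $1-e^{-3\ell}$.

Running $R+1$ rounds would need more than $n$ observations and at most $Ch\theta^{-2R}$. Hence $\delta_R^2\le Cs\ell/n$. By (11), $|1/\hat\sigma-1/\sigma|\le\delta_R$, and so $|\hat\sigma-\sigma|\le\delta_R$. With (6) at $r=R$, this proves the first bound in (3). If no round is run, then $s\ell/n\ge c$ and that bound is trivial.

The $\ell_1$ bound follows because $\hat{\boldsymbol\beta}-\boldsymbol\beta$ is $2s$-sparse. The statement about signs follows from the $\ell_2$ bound. $\square$

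## 6.3 Proof of Theorem 3.1

Now put $\delta=\sqrt{s\ell/n}$. Condition on a first part for which the conclusions of Section 6.2 hold. With $S=\operatorname{supp}(\hat{\boldsymbol\beta})$ and $\Delta=\hat T-T$, we have

$$\|\Delta\|+\|\boldsymbol\gamma_{S^c}\|_2\le C\delta,\qquad c\delta^{-2}\le K\le\delta^{-2}/A.$$

The subscript $n$ refers to the third part, whose empirical measure is $P_n$. All $O_P$ bounds below hold for the maximum over $j\in\mathcal J$, and they may depend on $B$.

**Step 1: The pilot fits.** At either resolution, let $g=\sum_{k\notin S_j}\gamma_k\bar q_k$. Then $\|g\|\le C\delta$, because $j\in\mathcal J$. The fit equals

$$m+\xi+\big[\hat\Pi_{S_j}(g+a+\Delta)-g\big]-a.$$

The bracket lies in $V_{S\cup S_*}$. Apply (5) on both the second and third parts. The norm of the bracket on the third part is then at most $C\delta$ plus $C$ times the norm of $a+\Delta$ on the second part. Neither $a$ nor $\Delta$ depends on $j$. So Markov's inequality and Lemma 6.4 give

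$$\|\hat m-\xi-m\|_n=O_P(\delta),\qquad\|\check m-\check\xi-m\|_n=O_P(\sqrt\delta),$$

where $\check\xi$ is the noise term of the coarse fit.

Apply Lemma 6.5 with $J=1$ to evaluation at a point. For all $i$ and $j$, w.h.p. $|\xi(\boldsymbol U_i)|\le C\sqrt{sK\ell/n}\le1$ and $|\check\xi(\boldsymbol U_i)|\le C\sqrt\delta$. Consequently,

$$P_n(|\hat m-m|>2)=O_P(\delta^2),\qquad\|\check m-m\|_n^2=O_P(\delta). \tag{12}$$

Since $\|m\|^2\le M$, constraint (a) forces at most $Cn/B^2$ weights to vanish, with probability tending to one.

**Step 2: Feasibility.** Let $\nu$ be $\Phi^{-1}$ of the randomized conditional probability integral transform of $U_j$ given $\boldsymbol U_{-j}$. Then $\nu$ is standard normal and independent of $\boldsymbol U_{-j}$. We use the elementary bound

$$\Phi(x)\Phi(-x)\le\tfrac14e^{-x^2/2}\le\phi(x). \tag{13}$$

With $\pi_t=P(U_j\le t\mid\boldsymbol U_{-j})$, (13) and (C4) give

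$$E[\nu1\{U_j>t\}]=E\phi(\Phi^{-1}(\pi_t))\ge E\pi_t(1-\pi_t)\ge t(1-t)/M.$$

Its empirical version, with ranks in place of $U_j$, holds for all $t$ up to an error $1/B$, with probability at least $1-e^{-c_Bn}$ for large $n$. This follows from Bernstein's inequality on a fixed finite grid, the Dvoretzky–Kiefer–Wolfowitz inequality, and Cauchy–Schwarz between grid points.

Constraints (a)–(c) do not involve $U_j$, so condition on the second part and the other covariates. Let $\mathcal C$ be the set they define, and let $\mathsf P$ project onto the subspace given by their equalities. Its codimension is at most $Cn/B^2+2sK+1$, where $sK=o(n)$. Within this subspace, $\mathcal C$ is an intersection of symmetric slabs: $n$ from (a) and at most $pn^4\le e^{5\ell}$ from (c).

Šidák's inequality [18] states that a centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Therefore

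$$P(\mathsf P\boldsymbol\nu\in\mathcal C)\ge\exp(-4ne^{-B^2/2}-1).$$

A nonnegative 1-Lipschitz function of a standard Gaussian vector that vanishes with probability at least $e^{-x}$ has mean at most $\sqrt{2x}$. Apply this to $\operatorname{dist}(\mathsf P\boldsymbol\nu,\mathcal C)$, and apply Gaussian concentration to this distance and to $\|(I-\mathsf P)\boldsymbol\nu\|_2$. With probability at least $1-e^{-c_Bn}$, some $\boldsymbol w\in\mathcal C$ has $\|\boldsymbol w-\boldsymbol\nu\|_n\le C/B$.

For large $B$, this vector satisfies (d). Since $\log p=o(n)$, all the programs for $j\in\mathcal J$ are feasible with probability tending to one.

**Step 3: The main terms.** Let $\boldsymbol w$ be the solution. Constraint (d) near $t=1/2$ and constraint (a) give $c\le\|\boldsymbol w\|_n\le B$. We have

$$\langle w,\hat T\rangle_n=\langle w,\epsilon\rangle_n+\gamma_j\langle w,\tilde X_j\rangle_n+\sum_{k\ne j}\gamma_k\langle w,\tilde X_k\rangle_n+\langle w,\Delta\rangle_n. \tag{14}$$

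Set $G_j=\boldsymbol w^\top\boldsymbol\epsilon/\|\boldsymbol w\|_2$. Set $\Lambda_j=\langle w,\tilde X_j\rangle_n/(\sigma\|\boldsymbol w\|_n)$ for $j\in S_*$, and $\Lambda_j=1$ otherwise. If the program is infeasible, use any fixed nonzero $\boldsymbol w$ in these definitions. The weights do not depend on the errors of the third part. Hence $G_j$ is standard normal and independent of $\Lambda_j$.

For $j\in S_*$, let $x_i$ be $\tilde X_{ij}$ clipped at $\pm B^{1/4}$. Summation by parts and (d) give

$$\langle w,\tilde X_j\rangle_n\ge\frac1{2Mn^2}\sum_{i,i'}|x_i-x_{i'}|-2B^{-1/4}-B\|\tilde X_j-x\|_{n,1}.$$

The variable $\tilde X_j$ has variance one and bounded fourth moment, so its mean absolute difference from an independent copy is at least $c$. The last term has expectation at most $CBe^{-B^{1/4}/C}$. By the bounded differences and Bernstein inequalities, the right side exceeds a positive constant for large $B$, with probability at least $1-e^{-c_Bn}$. This proves the claim about $\Lambda_j$.

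It remains to show that the last two terms of (14) are $O_P(\delta^2)$.

**Step 4: The other covariates.** For $k\in S_*$, write

$$\tilde X_k=\int_0^\infty\big(1\{\tilde X_k>x\}-1\{\tilde X_k<-x\}\big)dx,\qquad I_k=\int_0^\infty P_n(|\tilde X_k|>x)^{1/4}dx. \tag{15}$$

By (C2) and Jensen's inequality, $EI_k\le C$. For $k\ne j$, constraint (c) gives $|\langle w,\tilde X_k\rangle_n|\le C\sqrt{\ell/n}\,I_k$.

For $k\in S_j$ this bound improves. Consider the $nt$ largest, or smallest, values of $X_k$, and use (b) with $l=\lfloor K\sqrt t\rfloor$. Their weights reduce to a sum over at most $2n\sqrt t/K$ consecutive ranks. Then (c) gives $|\langle w,\tilde X_k\rangle_n|\le C\sqrt{\ell/(nK)}\,I_k$. The third term of (14) is therefore at most

$$C\sqrt{\ell/n}\Big(K^{-1/2}\sum_{k\in S_*}|\gamma_k|I_k+\sum_{k\in S_*\setminus S}|\gamma_k|I_k\Big)=O_P\big(\sqrt{\ell/n}\cdot\sqrt s\,\delta\big)=O_P(\delta^2).$$

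**Step 5: The error in $\hat T$.** Regard $\Delta$ as a function of $Z$, and put $\mu(x)=E\Delta(x+\epsilon)$. Given the covariates, the variables $\Delta(Z_i)-\mu(m_i)$ are independent and centered. Symmetrization and the maximal inequality for $p$ Rademacher sums give

$$\langle w,\Delta-\mu(m)\rangle_n=O_P(\delta\sqrt{\ell/n})=O_P(\delta^2).$$

The density of $Z$ at $z$ is at least $\frac34\phi(|z|+2\sqrt M)$. Differentiate $\mu(x)=\int\Delta(z)\phi(z-x)dz$ and apply Cauchy–Schwarz. This shows that $\mu,\mu',\mu''$ are bounded by $C_B\delta$ on $[-B-2,B+2]$. Whenever $w_i\ne0$, we have $|\check m_i|\vee|\hat m_i|\le B$, and hence

$$|\mu(m_i)-\mu(\check m_i)-\mu'(\check m_i)(m_i-\check m_i)|\le C_B\delta(m_i-\check m_i)^2+|\mu(m_i)|1\{|m_i-\hat m_i|>2\}.$$

For $|m_i|\le B+2$ this is Taylor's theorem. Otherwise it holds because both $|m_i-\check m_i|$ and $|m_i-\hat m_i|$ exceed 2. By (12) and $\|\mu(m)\|\le C\delta$, the right side has empirical mean $O_P(\delta^2)$.

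What remains is $\langle w,\mu(\check m)-\check m\mu'(\check m)\rangle_n+\langle w,\mu'(\check m)m\rangle_n$. On $[-B,B]$, both $\mu(x)-x\mu'(x)$ and $\mu'(x)$ are integrals of interval indicators against signed measures of mass at most $C_B\delta$. Using (15) and (c) for $k\ne j$, and (a) for $k=j$, we bound this expression by

$$C_B\delta\sqrt{\ell/n}\Big(1+\sum_{k\in S_*}|\gamma_k|I_k\Big)+C_B\delta|\gamma_j|\,\|\tilde X_j\|_{n,1}=O_P(\delta^2).$$

Here $|\gamma_j|\le C\delta$, and $\max_{k\in S_*}\|\tilde X_k\|_{n,1}=O_P(1)$ by Bernstein's inequality. Multiplying (14) by $\sqrt n/\|\boldsymbol w\|_n$ proves (4). $\square$

## 6.4 Proof of Proposition 4.1

With probability $1/s$, let $X_1,\dots,X_s$ all equal one random sign. Otherwise, let them be uniform over the sign vectors with sum zero. Let the other covariates be independent random signs. For distinct $j,k\le s$,
$$EX_jX_k=\frac1s-\frac{1-1/s}{s-1}=0,$$
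so the covariates are pairwise independent.

For $b\in\{1/2,3/4\}$, take $\beta_j=b/\sqrt s$ for $j\le s$, $\beta_j=0$ otherwise, and $\sigma^2=1-b^2$. Then $\tilde Y=b\sqrt s\,V+\sigma\epsilon$, where $V=s^{-1}\sum_{j\le s}X_j\in\{0,\pm1\}$. For each $b$ there is an increasing bijection $f_0$ with

$$f_0(\sqrt s\,v+x)=b\sqrt s\,v+\sigma x\qquad(v\in\{0,\pm1\},\ |x|\le\sqrt s/8).$$

In both models, $Y=\sqrt s\,V+\epsilon$ unless $|\epsilon|>\sqrt s/8$. The total variation distance between the two samples is thus at most $2ne^{-s/128}\le1/2$. The two coefficient vectors are at distance $1/4$, so Le Cam's two-point bound gives the result. $\square$

# 7 Proof of Auxiliary Lemmas

### Proof of Lemma 6.1

Let $F$ be the distribution function of $Z$. Let $Z'=m+\epsilon'$, with an independent standard normal $\epsilon'$. We first show that

$$\Gamma(t):=P(Z'\le t<Z)=E[\Phi(t-m)\Phi(m-t)]\ge c_0\min\{F(t),1-F(t)\}. \tag{16}$$

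Put $L=M^{3/2}$. For $t\ge L$, two applications of (C3) give

$$P(m>t+2L)\le2P(Z>t+2L)\le\tfrac12P(Z>t).$$

Hence $P(Z>t,\ m\le t+2L)\ge\frac12P(Z>t)$, and so $\Gamma(t)\ge\frac12\Phi(-2L)P(Z>t)$. The case $t\le-L$ is symmetric. For $|t|\le L$, use $P(|m|\le2\sqrt M)\ge3/4$. This proves (16).

By (13), $F'(t)=E\phi(t-m)\ge\Gamma(t)\ge c_0F(t)(1-F(t))$. This is the first assertion.

For the second, we apply Cheeger's argument [14] to monotone functions. Let $g$ be bounded and nondecreasing, and let $g_\pm$ be the positive and negative parts of $g-g(T(1/2))$. Their level sets are half-lines of probability at most $1/2$. By (16) and Cauchy–Schwarz,

$$2c_0\|g_\pm\|^2\le E|g_\pm^2(Z)-g_\pm^2(Z')|\le2\|g_\pm\|\,\|g_\pm(Z)-g_\pm(Z')\|.$$

It follows that $E(g(Z)-g(Z'))^2\ge c_0^2\operatorname{Var}g(Z)$.

Define $\mathcal Pg=E[g(Z')\mid Z]$. This operator is self-adjoint and satisfies $\langle g,\mathcal Pg\rangle=\|E[g(Z)\mid m]\|^2$, so $0\le\mathcal P\le I$. It preserves bounded nondecreasing functions, because the law of $m$ given $Z=z$ has a monotone likelihood ratio in $z$. For centered $g$ of this kind,

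$$\|\mathcal Pg\|^2\le\langle g,\mathcal Pg\rangle\le\lambda^2\|g\|^2,\qquad\lambda^2=1-c_0^2/2.$$

Iterating gives $\|\mathcal P^kg\|\le\lambda^k\|g\|$. So the spectral projection of $\mathcal P$ on $(\lambda,1]$ annihilates $g$. Such functions span a dense subspace of the centered functions. Thus $\|E[g(Z)\mid m]\|^2\le\lambda\|g\|^2$ for every centered $g$. Since $E[g(Z)\mid\boldsymbol U]=E[g(Z)\mid m]$, we may take $\rho=\sqrt\lambda$. $\square$

### Proof of Lemma 6.2

1. Sorting and block averaging are contractions for the normalized $\ell_1$ and $\ell_2$ norms. On $\mathbb R^K$, the normalized $\ell_2$ norm is at most $\sqrt K$ times the normalized $\ell_1$ norm.

2. Write $x_i=T(u_i)$ with $u_i$ uniform, and let $\mathcal F=|Q_K(\boldsymbol x)-\boldsymbol z|_K$. Put $h'=N/K$ and $k(i)=\lceil i/h'\rceil$. The variable $\operatorname{logit}u_{(i)}$ is distributed as $\log\Gamma_i-\log\Gamma'_{N+1-i}$, for independent gamma variables with the indicated shapes. Also $E\log^2(\Gamma_i/i)\le C/i$. By Lemma 6.1 and symmetry,

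$$E\mathcal F^2\le\frac CN\sum_{i=1}^N\Big(\frac1i+\log^2\frac i{(k(i)-1/2)h'}\Big)\le\frac CN\Big(\log N+h'\sum_kk^{-2}\Big)\le\frac CK.$$

We now use the following inequality from [3]. Under a product of copies of a law with a Poincaré inequality, a function that is $L_2$-Lipschitz in $\ell_2$ and $L_1$-Lipschitz in $\ell_1$ exceeds its mean by more than $C(L_2\sqrt t+L_1t)$ with probability at most $e^{-t}$. The variables $\operatorname{logit}u_i$ are logistic, so this applies. By part 1 and Lemma 6.1, we may take $L_2=C/\sqrt N$ and $L_1=C\sqrt K/N$. The choice $t=10\ell$ gives the claim.

3. By Lemma 6.1, the function equal to $z_k$ on $((k-1)/K,k/K]$ has squared distance at most $CK^{-1}\sum_kk^{-2}$ from $T$. Now use $ET=0$ and $\|T\|=1/\sigma$. $\square$

### Proof of Lemma 6.3

The probability of a finest bin is a ratio of gamma variables. The numerator has shape $h$ or $h+1$, and the denominator has shape $hK_{R-1}+1$. Chernoff's bound gives relative error $C\sqrt{\ell/h}\le CA^{-1/2}$ for all these bins w.h.p. Coarser bins are unions of finest bins.

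Let $\boldsymbol y$ be $Q_K$ applied to the values of $Z$ in the observations set aside. Lemma 6.2 gives $\|\boldsymbol y-\boldsymbol z\|_2\le C$ w.h.p. On an interior bin $k$ we have $y_{k-1}\le T\le y_{k+1}$, so

$$|T-z_k|\le|y_{k-1}-z_{k-1}|+|y_{k+1}-z_{k+1}|+\frac C{\min(k,K+1-k)}.$$

The interior bins therefore contribute at most $C/K$ to $\|T_K-T\|^2$. By Lemma 6.1, so do the two end bins. $\square$

### Proof of Lemma 6.4

By (C2), $\max(q_j,M)$ is $M$-Lipschitz in $-\log(1-u)$, and $\min(q_j,-M)$ is $M$-Lipschitz in $\log u$. So $q_j$ is the sum of a nondecreasing function bounded by $M$ and a function that is $C$-Lipschitz in $\operatorname{logit}u$. By Lemma 6.1 the same is true of $T$.

Let $q$ be any of these functions. Its median is bounded by its standard deviation, so $|q(u)|\le C(1+|\operatorname{logit}u|)$. This gives the bounds on $|\bar q_j|$ and $E\bar q_j^4$.

On interior bin $k$, the oscillation of $q$ is at most $o_k+C/\min(k-1,K-k)$, where $\sum_ko_k\le2M$. These oscillations have a bounded sum of squares. Conditionally on an end bin, $|q-\bar q|$ is at most $C$ times one plus a standard exponential variable. Therefore

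$$\|q-\bar q\|^2\le\frac CK,\qquad E\big[(q-\bar q)^2;\ |q-\bar q|>t\big]\le\frac{Ce^{-t/C}}K\quad(t\ge C). \tag{17}$$

Condition (C1) now gives $\|a\|^2\le C/K$.

Split each $q_j-\bar q_j$ according to whether its magnitude exceeds $t$, and center both parts. The bounded parts contribute at most $2tM\sqrt s$ to $|a|$. The other parts have a weighted sum of variance at most $Ce^{-t/C}/K$, by (C1) and (17). By Chebyshev's inequality, $x=a/\sqrt s$ satisfies

$$Ex^2\le\frac C{Ks},\qquad P(|x|>t)\le\frac{Ce^{-t/C}}{Ks}\quad(t\ge C).$$

By (17), the same bounds hold for $x=a_0/\sqrt s$.

With $\chi(x)=\min(x^2,|x|)$, it follows that $Ee^{c\chi(x)}\le1+C/(Ks)$. Chernoff's bound gives, w.h.p.,

$$\sum_{i=1}^N\chi(x_i)\le C(h/s+\ell)\le Ch/s.$$

Take $y_i=\sqrt s\,x_i1\{|x_i|\le1\}$ and $y_i'=\sqrt s\,x_i1\{|x_i|>1\}$. Since $N=Kh$, these vectors satisfy the stated bounds. $\square$

### Proof of Lemma 6.5

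Write $g=Eg+g_0(U_0)+\sum_{j\in S\cup S_*}g_j(U_j)$ with centered components. Lemma 6.1 and (C1) give

$$\|g\|^2\ge(Eg)^2+\frac{1-\rho}M\sum_{j\ge0}\|g_j\|^2.$$

Each component satisfies $\|g_j\|_\infty^2\le2K\|g_j\|^2$. The sup-norm bound follows by Cauchy–Schwarz.

Consequently, the vector $\boldsymbol\varphi$ formed from an orthonormal basis of $W_S$ satisfies $\|\boldsymbol\varphi\|_2^2\le L:=CJsK$. For $0<x\le1$, the matrix Chernoff inequality [20] states that

$$P\Big(\Big\|N^{-1}\sum_i\boldsymbol\varphi_i\boldsymbol\varphi_i^\top-I\Big\|_2>x\Big)\le2\dim(W_S)\exp\Big(-\frac{Nx^2}{3L}\Big).$$

Since $N\ge AsK\ell$ and $\dim W_S\le n$, this proves (5).

Finally, the coordinates of $\xi$ in an empirically orthonormal basis of $V_S$ are independent $N(0,1/N)$ variables. The variance bound follows from $\|g\|^2\le2\|g\|_N^2$ on $V_S$. $\square$
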